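\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\real{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Acceleration of first-order methods with sparse\\ or integer step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-step first-order method for smooth convex minimization is described by a triangular
array of step sizes. The array of the gradient method is diagonal, whereas that of the best
method is full and finely tuned. We ask how simple the array of an accelerated method can be.
We first show that one nonzero entry per row is almost enough. A gradient method that applies a
single, possibly old, gradient at each of its $N$ steps attains the rate $N^{-2+o(1)}$ with
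nonnegative step sizes, which is impossible when only the current gradient may be applied. With
step sizes of both signs, it attains the optimal rate $N^{-2}$ up to a power of $\log N$. We
then show that the optimal rate, with no logarithmic loss, is attained by an array all of whose
entries are $0$, $1$ or $-1$. The two simplifications cannot be made at the same time.
\medskip

\noindent{\bf Keywords:} Smooth Convex Minimization, Rate of Convergence, Performance
Estimation, Step-Size Schedules, Delayed Gradients, Proximal Methods.
\end{abstract}

\section{Introduction}

Many first-order methods for minimizing a convex function $f$ with an $L$-Lipschitz gradient
can be written as
\begin{equation}\label{E:fo}
    x_{i+1}=x_i-\frac1L\sum_{k=0}^{i}h^{(i+1)}_k f'(x_k),\qquad i=0,\dots,N-1,
\end{equation}
with step sizes $h^{(i)}_k$ fixed in advance. Drori and Teboulle \cite{DT} studied this class,
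which they called FO. They bounded the worst value of $f(x_N)-f^\ast$ by a semidefinite program,
and minimized the bound numerically over the array $h$. Kim and Fessler \cite{KF16} found the
minimizer in closed form. Its worst-case error is asymptotic to $LR^2/N^2$, where $R$ bounds the
distance from $x_0$ to a solution. In high dimension no first-order method does better
\cite{Drori}, and no other array does equally well \cite{GJP}.

All $N(N+1)/2$ entries of the optimal array are nonzero, and they are given by nested radicals.
The other array treated in detail in \cite{DT}, that of the gradient method, can be taken to be
the identity, and its error is then $LR^2/(4N+2)$. This contrast raises the question of the
present work: \emph{how simple can the array of an accelerated method be?} We consider the two
evident meanings of ``simple'', namely having few nonzero entries, and having small integer
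entries.

The first question has been studied for diagonal arrays. On quadratic functions these suffice
for acceleration \cite{Young}. On general smooth convex functions the best known rate is
$N^{-\log_2(1+\sqrt2)}\approx N^{-1.27}$, due to Altschuler and Parrilo \cite{AP}; see also
\cite{GSW}. Recent lower bounds \cite{MC,JCY} show that positive diagonal arrays cannot reach
the rate $N^{-2}$. Indeed, Ma and Zhang \cite{MZ} proved a lower bound of order
$N^{-(1+\sqrt5)/2}/\log N$ for the larger class of heavy ball methods with predetermined
parameters. One might conclude that a method which moves along one gradient at a time must lose
a power of $N$. Splitting each row of the optimal array into single moves does not contradict
this, since it takes order $N^2$ moves and so only recovers the rate of the gradient method.

We show that the conclusion is false as soon as the nonzero entry of a row is allowed to leave
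the diagonal. The following table lists our results, with $C$ an absolute constant.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Restriction on the array & $(f(x_N)-f^\ast)/(LR^2)$ & \\ \hline
one nonzero entry per row, positive & $2^{5+8\sqrt{\log_2N}}/N^2$ & Theorem~\ref{T:pos}\\
one nonzero entry per row & $C(\log N)^{24}/N^2$ & Theorem~\ref{T:signed}\\
all entries in $\{-1,0,1\}$ & $C/N^2$ & Theorem~\ref{T:int}
\end{tabular}
\end{center}
By the lower bound of \cite{Drori}, the exponent $2$ is optimal in each line. We know of no
earlier treatment of these three classes. That stale gradients can act like momentum was
observed in \cite{MZHR}, for the expected iterates of a random model of asynchronous
computation. Our results concern what the array must look like, and are not practical
proposals: the constants are large, we have not tried to lower the exponent $24$, and the
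methods store many gradients.

We build on several known ideas. Accelerating an outer loop of proximal steps goes back to
G\"uler \cite{Guler}, following Nesterov \cite{Nes83}. Inexact inner solutions are used in
\cite{MS,LMH}, and we take from Monteiro and Svaiter \cite{MS} the idea of driving the outer
loop by the true gradient at an approximate proximal point. To make a gradient small we run a
fast gradient method followed by a variant of the method of \cite{KF21}, a combination pointed
out in \cite{NGGD}. Our integer method starts from restarted undamped momentum, which is known
to accelerate with random restart times \cite{FW} or with averaging along the trajectory
\cite{WSF}. What we add is a recursion in which one gradient stands in for a whole block of
steps, and a way to round an average to integer coefficients at little cost.

Section~\ref{S:setting} fixes the setting and gives two elementary lower bounds. One of them
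shows that the semidefinite bound of \cite{DT} cannot detect a fast sparse method.
Section~\ref{S:pos} treats nonnegative sparse arrays, where the recursion appears in its
simplest form. Section~\ref{S:signed} reduces the loss to a power of $\log N$, and
Section~\ref{S:int} deals with integer arrays. One technical estimate is proved in an appendix.

\paragraph{Notation.} We write $f'$ for the gradient of $f$, and $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ for the Euclidean inner product and norm. A \emph{fixed combination} of some vectors
is a linear combination whose coefficients do not depend on the function, the starting point or
the dimension.

\section{The Setting and Two Obstructions}\label{S:setting}

\subsection{Assumptions and Methods}

By scaling we may take $L=R=1$. Let $\F$ be the class of differentiable convex functions with a
$1$-Lipschitz gradient on $\real^d$, for all $d\ge1$. Members of $\F$ need not have a minimizer.
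The \emph{worst-case error} $W$ of a method \eqref{E:fo} is the supremum of $f(x_N)-f(x_\ast)$
over all $f\in\F$ and $x_0$ such that $f$ has a minimizer $x_\ast$ with $\|x_0-x_\ast\|\le1$.

The arrays with at most one nonzero entry per row correspond to the following
\emph{single-gradient} scheme.
\medskip

\noindent\fbox{\parbox{0.96\textwidth}{{\bf Algorithm SG}
\begin{enumerate}\setcounter{enumi}{-1}
\item Input: $f\in\F$, $x_0\in\real^d$.
\item For $i=0,\dots,N-1$, set $x_{i+1}=x_i-h_if'(x_{k_i})$.
\end{enumerate}}}
\medskip

\noindent The numbers $h_i\in\real$ and the indices $k_i\in\{0,\dots,i\}$ are fixed in advance.
We call $N$ the \emph{length} of the method and $x_N$ its \emph{output}. Subtracting a fixed
combination of $m$ earlier gradients takes $m$ steps. Any sequence of steps can be \emph{undone}
by repeating it with the same gradients and opposite signs. Finally, a method can be lengthened
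by steps with $h_i=0$.

We recall three standard inequalities. For $f\in\F$ put $x^+=x-f'(x)$ and
$\varphi(x)=f(x)-\frac12\|f'(x)\|^2$. Then for all $x,u\in\real^d$,
\begin{align}
    f(x^+)&\le\varphi(x), \label{E:desc}\\
    \varphi(x)&\le\varphi(u)+\ip{f'(x)}{x^+-u^+}, \label{E:coco}\\
    f(x^+)-f(u)&\le\tfrac12\|x-u\|^2-\tfrac12\|x^+-u\|^2. \label{E:step}
\end{align}
The first is the descent lemma. The second is a rearrangement of
$f(u)\ge f(x)+\ip{f'(x)}{u-x}+\frac12\|f'(u)-f'(x)\|^2$, see \cite[Theorem~2.1.5]{Nes04}. The
third follows from the first and convexity.

\subsection{What Cannot Be Expected}

Our first bound uses the worst-case function of \cite[Theorem~3.2]{DT}.

\begin{proposition}\label{P:huber}
Every method \eqref{E:fo} satisfies $W\ge1/(4\Sigma+2)$, where $\Sigma=\sum_{i,k}|h^{(i)}_k|$.
\end{proposition}
\begin{proof}
Let $a=1/(2\Sigma+1)$, and define $f$ on $\real$ by $f(x)=x^2/2$ for $|x|\le a$ and
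$f(x)=a|x|-a^2/2$ otherwise. Start at $x_0=1$. By induction, $x_i\ge1-a\Sigma\ge a$ and
$f'(x_i)=a$ for all $i$. Hence $f(x_N)\ge a(1-a\Sigma)-a^2/2=a/2$.
\end{proof}

Thus an array with bounded entries needs order $N^2$ nonzero entries to reach the rate $N^{-2}$,
and a fast SG method must take long steps. The two kinds of simplicity exclude each other.

Our second bound concerns the program (DQ$'$) of \cite{DT}, which we restate. Put
$H_{i,k}=\sum_{j=k+1}^ih^{(j)}_k$ for $k\le i$, so that $H_{k,k}=0$. Given numbers
$0=\lambda_0\le\lambda_1\le\dots\le\lambda_{N+1}=1$, let $\tau_i=\lambda_{i+1}-\lambda_i$ and
$r_{i,k}=\lambda_{i+1}H_{i,k}-\lambda_iH_{i-1,k}$, and let $S$ be the symmetric matrix with
\[
    \xi^TS\xi=\frac12\sum_{i=1}^N\lambda_i(\xi_i-\xi_{i-1})^2+\frac12\sum_{i=0}^N\tau_i\xi_i^2
    +\sum_{0\le k<i\le N}r_{i,k}\,\xi_i\xi_k .
\]
The bound of \cite{DT} is $W\le t/2$, valid whenever
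\begin{equation}\label{E:dq}
    \begin{pmatrix}S&\tau/2\\ \tau^T/2&t/2\end{pmatrix}\succeq0 .
\end{equation}

\begin{proposition}\label{P:dq}
If $h$ has $m$ nonzero entries, then \eqref{E:dq} implies $t/2\ge1/(12m+2)$.
\end{proposition}
\begin{proof}
We have $S_{ii}\le\lambda_{i+1}$ for all $i$. For $k<i$, it follows from $S\succeq0$ that
$r_{i,k}-\lambda_i\le2S_{ik}\le S_{ii}+S_{kk}\le2\lambda_{i+1}$. Therefore
\begin{equation}\label{E:three}
    H_{i,k}\le\frac{\lambda_i}{\lambda_{i+1}}H_{i-1,k}+3\qquad\text{if }\lambda_{i+1}>0 .
\end{equation}
Let $m_{i,k}$ count the nonzero numbers among $h^{(k+1)}_k,\dots,h^{(i)}_k$. We show by
induction on $i$ that $H_{i,k}\le3m_{i,k}$ whenever $\lambda_{i+1}>0$. This is clear if
$m_{i,k}=0$. If $m_{i,k}\ge1$ and $\lambda_i=0$, it follows from \eqref{E:three}. If
$\lambda_i>0$, it follows from the claim for $i-1$, directly when $h^{(i)}_k=0$ and through
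\eqref{E:three} otherwise.

For the all-ones vector $\mathbf1$ we now get
$\mathbf1^TS\mathbf1=\frac12+\sum_kH_{N,k}\le\frac12+3m$. Since $\tau^T\mathbf1=1$, condition
\eqref{E:dq} gives $(\mathbf1^TS\mathbf1)\,t/2\ge1/4$, and the result follows.
\end{proof}

In particular, this program never certifies a rate better than $1/N$ for Algorithm SG. We now
show that the true rate can be much better.

\section{One Gradient per Step: Nonnegative Step Sizes}\label{S:pos}

The plan is to use a short accelerated method as the gradient step of another one, and to repeat
this many times. For this we need a property of the gradient step that is preserved by
acceleration, together with the signs of the step sizes.

Consider an SG method with nonnegative step sizes, starting point $x$ and output $y$, whose
steps use the gradients at only $c$ of its iterates. We say that it has \emph{strength} $A$
\emph{on $c$ gradients} if there is a point $z$, with $y-z$ a fixed nonnegative combination of
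these $c$ gradients, such that
\begin{equation}\label{E:strength}
    A\,(f(y)-f(u))\le\tfrac12\|x-u\|^2-\tfrac12\|z-u\|^2
\end{equation}
for all $f\in\F$ and all $x,u$. Taking $u=x_\ast$ gives $W\le1/(2A)$. By \eqref{E:step}, one
gradient step has strength $1$ on one gradient, with $z=y$.

\begin{lemma}\label{L:nest}
Suppose that a method of length $n$ has strength $A$ on $c$ gradients, and let $b\ge1$ be an
integer. Then some method of length at most $bn+cb(b-1)/2$ has strength $Ab(b+3)/4$ on $bc$
gradients.
\end{lemma}
\begin{proof}
Let $a_j=(j+1)/2$ and $\alpha_j=j(j+3)/4$. For $j\ge1$ we have $\alpha_j=\alpha_{j-1}+a_j$,
$a_j\ge1$ and $a_j^2\le\alpha_j$. Put $y_0=z_0=x$. For $j=1,\dots,b$, run the given method from
\[
    w_j=\frac{\alpha_{j-1}y_{j-1}+a_jz_{j-1}}{\alpha_j}.
\]
Let $y_j$ be its output and $\zeta_j$ the accompanying point in \eqref{E:strength}, and set
$d_j=w_j-\zeta_j$ and $z_j=z_{j-1}-a_jd_j$. For this run, \eqref{E:strength} reads
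\[
    A(f(y_j)-f(u'))\le\ip{d_j}{w_j-u'}-\tfrac12\|d_j\|^2\qquad\text{for all }u'.
\]
Adding the cases $u'=y_{j-1}$ and $u'=u$ with weights $\alpha_{j-1}$ and $a_j$, we obtain
\begin{align*}
    A\alpha_j(f(y_j)-f(u))&-A\alpha_{j-1}(f(y_{j-1})-f(u))\\
    &\le a_j\ip{d_j}{z_{j-1}-u}-\tfrac{\alpha_j}2\|d_j\|^2
    \le\tfrac12\|z_{j-1}-u\|^2-\tfrac12\|z_j-u\|^2 .
\end{align*}
Summation over $j$ gives \eqref{E:strength} for the pair $(y_b,z_b)$, with $A\alpha_b$ in place
of $A$.

It remains to check the signs and count the steps. Both $y_j-\zeta_j$ and
$d_j=(w_j-y_j)+(y_j-\zeta_j)$ are fixed nonnegative combinations of the $c$ gradients of run
$j$. Since
\[
    y_j-z_j=\frac{\alpha_{j-1}}{\alpha_j}(y_{j-1}-z_{j-1})+(y_j-\zeta_j)+(a_j-1)d_j,
\]
the vector $y_j-z_j$ is a fixed nonnegative combination of the $jc$ gradients of the first $j$
runs. Now $w_1=x$ and $w_{j+1}=y_j-(a_{j+1}/\alpha_{j+1})(y_j-z_j)$. Hence $w_{j+1}$ is reached
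from $y_j$ in $jc$ steps with nonnegative step sizes, and the total length is as stated.
\end{proof}

\begin{theorem}\label{T:pos}
For every $N\ge2$ there is an SG method of length $N$, with nonnegative step sizes, such that
\[
    W\le\frac{2^{5+8\sqrt{\log_2N}}}{N^2}.
\]
Moreover, if $N=b^D$ with integers $b,D\ge1$, there is an $N$-step method \eqref{E:fo} with at
most $DN^{1+1/D}$ nonzero step sizes, all positive, such that $W\le4^D/(2N^2)$.
\end{theorem}
\begin{proof}
Start from one gradient step and apply Lemma~\ref{L:nest} $D$ times. Each application adds at
most $(b-1)/2$ to the ratio $n/c$. We obtain a method on $b^D$ gradients, of length at most
$b^D(1+D(b-1)/2)\le Db^{D+1}$, with
\begin{equation}\label{E:bD}
    W\le\frac{4^D}{2b^{2D}} .
\end{equation}
Deleting the intermediate iterates whose gradients are not used turns it into a method
\eqref{E:fo} with $b^D$ steps. This proves the second claim.

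For the first, take $D=\lceil\sqrt{\log_2N}\,\rceil$ and
$b=\lfloor(N/D)^{1/(D+1)}\rfloor\ge1$, so that the length is at most $N$. We have
$b\ge\frac12(N/D)^{1/(D+1)}$, $N^{1/(D+1)}\le2^D$ and $D\le2^{D-1}$. Hence
$b^D\ge N/(D4^D)\ge2N/8^D$, and \eqref{E:bD} gives $W\le2^{8D-3}/N^2$.
\end{proof}

\section{One Gradient per Step: A Polylogarithmic Loss}\label{S:signed}

In Lemma~\ref{L:nest}, every outer move touches all the gradients of the earlier runs. This
forces $b$ to be small, and so the number of levels, each of which costs a constant factor, is
large. Suppose instead that a run from $x$ ends at a point $y$ with $x-y\approx Tf'(y)$. Then the
single gradient $f'(y)$ summarizes the whole run. An outer level can now afford about as many
runs as each run has steps, and the number of levels drops to about $\log_2\log_2N$. The
difficulty is to reproduce this property at the next level, with the same accuracy and at the
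cost of only a constant factor.

\subsection{Methods That Approximate a Proximal Step}

For $f\in\F$, $T>0$ and $x\in\real^d$, there is a unique point $\hat y$ with
$\hat y+Tf'(\hat y)=x$. We write $f_T'(x)=f'(\hat y)$; this is the gradient of the Moreau
envelope of $f$ \cite{Moreau}. For any $y$, the residual $y+Tf'(y)-x$ is the sum of $y-\hat y$
and $T(f'(y)-f'(\hat y))$, and these two vectors have a nonnegative inner product. Therefore
\begin{equation}\label{E:mono}
    T\|f'(y)-f_T'(x)\|\le\|y+Tf'(y)-x\| .
\end{equation}
We call an SG method \emph{$(T,\sigma)$-proximal} if, for every $f\in\F$ and every starting
point $x$, its output $y$ satisfies
\[
    \|y+Tf'(y)-x\|\le\sigma T\|f_T'(x)\| .
\]

\begin{lemma}\label{L:basic}
\emph{(i)} There is a $(1/3,1/2)$-proximal method of length $1$.

\emph{(ii)} A $(T,1/2)$-proximal method satisfies $W\le9/(16T)$.

\emph{(iii)} If there is a $(T,1/2)$-proximal method of length $n\ge1$, then for every integer
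$r\ge1$ there is a $(T,2^{-r})$-proximal method of length at most $6rn$.
\end{lemma}
\begin{proof}
(i) Let $y=x-Tf'(x)$. The residual $T(f'(y)-f'(x))$ has norm at most $T^2\|f'(x)\|$, and
$\|f'(x)\|\le\|f'(\hat y)\|+\|x-\hat y\|=(1+T)\|f_T'(x)\|$. For $T=1/3$ we have $T(1+T)<1/2$.

(ii) Inequality \eqref{E:mono} at the point $x_\ast$ gives $T\|f_T'(x)\|\le\|x-x_\ast\|\le1$.
So the residual $e$ of the output $y$ has norm at most $1/2$. With $g=f'(y)$,
\[
    f(y)-f(x_\ast)\le\ip{g}{y-x_\ast}=\ip{g}{x-x_\ast+e}-T\|g\|^2
    \le\frac{\|x-x_\ast+e\|^2}{4T}\le\frac9{16T}.
\]

(iii) Suppose that we have visited a point $y$ with residual $e=y+Tf'(y)-x$, and let $v=f'(y)$.
Run the given method on $\tilde f=f-\ip{v}{\cdot}\in\F$, starting from $\tilde x=x-Tv$. Every
point has the same residual for $(\tilde f,\tilde x)$ as for $(f,x)$. In particular,
$\tilde f_T'(\tilde x)=f_T'(x)-v$. By \eqref{E:mono}, the residual of the new output has norm at
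most $\frac12T\|f_T'(x)-v\|\le\frac12\|e\|$.

Since $v$ is itself a gradient of $f$ at an earlier iterate, one step leads from $x$ to
$\tilde x$, and each SG step for $\tilde f$ consists of two SG steps for $f$. Such a run thus
takes $2n+1$ steps, and as many to undo. Make one ordinary run and then $r-1$ runs of this kind,
returning to $x$ between runs. The length is at most $r(4n+2)\le6rn$.
\end{proof}

\subsection{Lengthening the Proximal Step}

A long proximal step amounts to making the gradient of a slightly regularized function small.
The usual linearly convergent method would do this with an extra logarithmic factor at every
level, which we cannot afford. The next lemma avoids that factor and tolerates errors of a fixed
relative size. Its proof is a computation, and is given in Appendix~\ref{A:proof}.

\begin{lemma}\label{L:small}
For every integer $K\ge1$ there is a rule that chooses $\xi_1=0$, and chooses $\xi_j$ as a fixed
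combination of $G_1,\dots,G_{j-1}$ for $j\le2K$, with the following property. Put
$p_j=\xi_j-G_j$. Suppose that there are a point $p_\ast$ and numbers
$\phi_1,\dots,\phi_{2K}$, $\beta\ge0$ and $0\le\eta\le1/20$ such that, with $G_\ast=0$ and
$\phi_\ast=0$,
\begin{equation}\label{E:inexact}
    \phi_j\le\phi_i+\ip{G_j}{p_j-p_i}+\varepsilon_i+\varepsilon_j,
    \qquad\text{where }\varepsilon_i=\eta(\beta^2+\|G_i\|^2),
\end{equation}
for all $i,j\in\{1,\dots,2K,\ast\}$. Then
\[
    \|G_{2K}\|^2\le\frac{240\|p_\ast\|^2}{K^4}+60\eta\beta^2 .
\]
\end{lemma}

\begin{lemma}\label{L:long}
Suppose that there is a $(T,1/2)$-proximal method of length $n$, and let $q$ be an integer with
$1\le q\le n$. Then there is a $((1+q^2)T,1/2)$-proximal method of length at most $2^{12}qn$.
\end{lemma}
\begin{proof}
Let $\sigma=2^{-14}$. Lemma~\ref{L:basic}(iii) provides a $(T,\sigma)$-proximal method of length
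at most $84n$, which we call the inner method. By translation, let the starting point be $x=0$.
Put
\[
    \mu=q^{-2},\qquad T'=(1+q^2)T,\qquad F=(1+\mu)Tf=\mu T'f,\qquad K=10q .
\]

\emph{The method.} For $j=1,\dots,2K$, choose $\xi_j$ by the rule of Lemma~\ref{L:small}, and
run the inner method on $f$ from $w_j=\xi_j/(1+\mu)$. Let $y_j$ be its output, and set
\[
    g_j=F'(y_j),\qquad p_j=\frac{\xi_j-g_j}{1+\mu},\qquad G_j=\xi_j-p_j=g_j+\mu p_j .
\]
The output of the new method is $y_{2K}$. We have $w_1=0$, and by induction $w_{j+1}$ is a fixed
combination of $f'(y_1),\dots,f'(y_j)$. To go from $y_j$ to $w_{j+1}$, we undo run $j$ and then
take at most $j$ further steps. The total length is at most $20q(168n+20q)\le2^{12}qn$.

\emph{The size of the errors.} Let $p_\ast=y_\ast$ be the solution of $y+T'f'(y)=0$. Put
$g_\ast=F'(p_\ast)=-\mu p_\ast$ and $\beta=\|g_\ast\|$. Then $G_\ast=g_\ast+\mu p_\ast=0$, and
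\begin{equation}\label{E:beta}
    \|p_\ast\|=q^2\beta=T'\|f_{T'}'(0)\| .
\end{equation}
The residual of run $j$ is $e_j=y_j+Tf'(y_j)-w_j=y_j-p_j$. By \eqref{E:mono},
\[
    \|e_j\|\le\sigma T\|f_T'(w_j)\|\le\sigma(\|g_j\|+\|e_j\|).
\]
Next, $G_j+\mu e_j=(g_j-g_\ast)+\mu(y_j-y_\ast)$, and the two terms on the right have a
nonnegative inner product. As $\mu\le1$, this gives $\|g_j\|\le\beta+\|G_j\|+\|e_j\|$. With
$m_j=\beta+\|G_j\|$, the last two estimates imply
\begin{equation}\label{E:eg}
    \|e_j\|\le2\sigma m_j,\qquad\|g_j\|\le\tfrac32m_j .
\end{equation}
These bounds also hold for $j=\ast$, with $e_\ast=0$.

\emph{Verification of \eqref{E:inexact}.} Define
$\phi_j=F(y_j)-\ip{g_j}{e_j}+\frac\mu2\|p_j\|^2-\kappa$, where the constant $\kappa$ is chosen
so that $\phi_\ast=0$. Add the convexity inequalities
\[
    F(y_j)\le F(y_i)+\ip{g_j}{y_j-y_i},\qquad
    \tfrac\mu2\|p_j\|^2\le\tfrac\mu2\|p_i\|^2+\mu\ip{p_j}{p_j-p_i},
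\]
and substitute $y_j-y_i=p_j-p_i+e_j-e_i$. The result is
\[
    \phi_j\le\phi_i+\ip{G_j}{p_j-p_i}+\ip{g_i-g_j}{e_i}.
\]
By \eqref{E:eg}, the last term is at most $3\sigma m_i(m_i+m_j)\le\frac92\sigma(m_i^2+m_j^2)$.
Since $m_i^2\le2(\beta^2+\|G_i\|^2)$, condition \eqref{E:inexact} holds with $\eta=9\sigma$.

\emph{Conclusion.} Lemma~\ref{L:small} and \eqref{E:beta} give
\[
    \|G_{2K}\|^2\le\Bigl(\frac{240}{10^4}+\frac{540}{2^{14}}\Bigr)\beta^2\le\frac{\beta^2}{16},
\]
and then $\|e_{2K}\|\le\beta/4$ by \eqref{E:eg}. Therefore
\[
    \|y_{2K}+T'f'(y_{2K})\|=q^2\|G_{2K}+\mu e_{2K}\|\le\tfrac12q^2\beta
    =\tfrac12T'\|f_{T'}'(0)\| . \qedhere
\]
\end{proof}

\subsection{The Resulting Rate}

We can now prove the main result on sparse arrays.

\begin{theorem}\label{T:signed}
For every $N\ge1$ there is an SG method of length $N$ such that
\[
    W\le\frac{2^{27}\bigl(1+\frac1{12}\log_2N\bigr)^{24}}{N^2}.
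\]
\end{theorem}
\begin{proof}
Let $n_0=1$ and $T_0=1/3$, and define $n_{\ell+1}=2^{12}n_\ell^2$ and
$T_{\ell+1}=(1+n_\ell^2)T_\ell$. By Lemma~\ref{L:basic}(i), and Lemma~\ref{L:long} with
$q=n_\ell$, there is a $(T_\ell,1/2)$-proximal method of length $n_\ell$ for every $\ell$.
Induction gives
\[
    n_\ell=2^{12(2^\ell-1)},\qquad T_\ell\ge\tfrac13\,2^{-24\ell}n_\ell^2 .
\]
Choose $\ell$ with $n_\ell\le N<n_{\ell+1}$, so that $2^\ell\le1+\frac1{12}\log_2N$. If
$N<2^{12}n_\ell$, keep the method of level $\ell$. Otherwise apply Lemma~\ref{L:long} to it with
$q=\lfloor N/(2^{12}n_\ell)\rfloor$, which satisfies $N/(2^{13}n_\ell)\le q\le n_\ell$. In both
cases we have a $(T,1/2)$-proximal method of length at most $N$ with
$T\ge\frac13\,2^{-26-24\ell}N^2$. The claim follows from Lemma~\ref{L:basic}(ii).
\end{proof}

We do not know whether an unbounded factor in front of $N^{-2}$ is necessary, either here or in
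Theorem~\ref{T:pos}.

\section{The Optimal Rate with Step Sizes $0$ and $\pm1$}\label{S:int}

We turn to dense arrays with integer entries. Fractions enter a fast gradient method through the
damping of its momentum. Without damping the coefficients are integers, but the iterates may
oscillate, and only their average is sure to make progress. The average again has fractional
coefficients, so we round them. In $n$ undamped steps the sum of the squared gradients is at
most four times the initial error. Consequently the rounding error is small enough to be
repaired by $O(n)$ gradient steps. One round of the method is as follows.
\medskip

\noindent\fbox{\parbox{0.96\textwidth}{{\bf Algorithm INT (one round)}
\begin{enumerate}\setcounter{enumi}{-1}
\item Input: $f\in\F$, $w\in\real^d$, an integer $n\ge1$. Set $y_0=w$.
\item For $j=1,\dots,n$, set
\[
    \xi_j=y_{j-1}-\sum_{i=1}^{j-1}g_i,\qquad g_j=f'(\xi_j),\qquad y_j=\xi_j-g_j .
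\]
\item Move to $\tilde y=w-\sum_{i=1}^n\tilde c_ig_i$, where $\tilde c_i$ is an integer nearest
to $c_i=(n-i+1)(n-i+2)/(2n)$.
\item From $\tilde y$, take $9n$ gradient steps of size $1$. Call the result $w'$.
\end{enumerate}}}
\medskip

Part 1 consists of at most $2n$ steps of the form \eqref{E:fo} with coefficients $0$ and $1$. It
gives $y_j=w-\sum_{i\le j}(j-i+1)g_i$, so the average of $y_1,\dots,y_n$ is
$\bar y=w-\sum_ic_ig_i$. Since $0\le\tilde c_i\le n-i+1$, the move from $y_n$ to $\tilde y$ can
be made in $n$ steps with coefficients $0$ and $-1$. A round is therefore a method \eqref{E:fo}
with at most $12n$ steps and all step sizes in $\{-1,0,1\}$.

In the rest of this section we assume that $f$ has a minimizer, and normalize so that $x_\ast=0$
and $f(x_\ast)=0$.

\begin{lemma}\label{L:round}
Let $B=\frac32n(n+1)$. Then
\[
    Bf(w')+\tfrac12\|w'\|^2\le
    \bigl(1+n^{-1/2}\bigr)^2\Bigl(\tfrac{17}{18}Bf(w)+\tfrac12\|w\|^2\Bigr).
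\]
\end{lemma}
\begin{proof}
Put $E=f(w)$, $y_{-1}=y_0$ and $v_j=y_j-y_{j-1}$, so that $v_0=0$ and $v_j=v_{j-1}-g_j$. Put also
$\delta_0=0$ and $\delta_j=E-\varphi(\xi_j)$. Since $y_j=\xi_j^+$, inequality \eqref{E:desc}
gives $0\le f(y_j)\le E-\delta_j$.

\emph{The energy.} We have $2\delta_1=\|g_1\|^2=\|v_1\|^2$. For $j\ge2$, inequality
\eqref{E:coco} at $\xi_j$ and $\xi_{j-1}$ gives
\[
    2(\delta_j-\delta_{j-1})\ge-2\ip{g_j}{v_j}=\|v_j\|^2-\|v_{j-1}\|^2+\|g_j\|^2 .
\]
Summing, we find
\begin{equation}\label{E:energy}
    \|v_j\|^2\le2\delta_j\quad(0\le j\le n),\qquad
    \sum_{j=1}^n\|g_j\|^2\le2\delta_1+2\delta_n\le4E .
\end{equation}

\emph{The average.} Let $\rho_j=\frac12\|y_j\|^2$. By \eqref{E:coco} with $u=x_\ast$, we have
$\ip{g_j}{y_j}\ge E-\delta_j$. Expanding the squares, we get for $j\ge1$
\[
    \rho_j-2\rho_{j-1}+\rho_{j-2}=-\ip{g_j}{y_j}+\|v_{j-1}\|^2-\tfrac12\|g_j\|^2
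    \le\delta_j+2\delta_{j-1}-E .
\]
Let $\bar\delta$ be the average of the nonnegative numbers $\delta_1,\dots,\delta_n$. One
summation gives $\rho_j-\rho_{j-1}\le3n\bar\delta-jE$, and a second gives
$\rho_j\le\rho_0+3nj\bar\delta-\frac12j(j+1)E$. We average over $j=1,\dots,n$ and use convexity,
together with $(n+1)(n+2)/6\ge B/9$. This yields
$\frac12\|\bar y\|^2\le\rho_0+B\bar\delta-\frac19BE$. Also $f(\bar y)\le E-\bar\delta$, and hence
\begin{equation}\label{E:avg}
    Bf(\bar y)+\tfrac12\|\bar y\|^2\le\tfrac89BE+\rho_0 .
\end{equation}

\emph{The rounding and its repair.} By the Cauchy--Schwarz inequality and \eqref{E:energy},
$\|\tilde y-\bar y\|^2\le\frac n4\sum_j\|g_j\|^2\le nE$. By \eqref{E:desc} and \eqref{E:step},
gradient steps increase neither $f$ nor the distance to $x_\ast$. Summing \eqref{E:step} with
$u=\bar y$ over the $9n$ steps of part 3, we conclude that
\[
    f(w')\le f(\bar y)+\frac{\|\tilde y-\bar y\|^2}{18n}\le f(\bar y)+\frac E{18},
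    \qquad\|w'\|\le\|\bar y\|+\sqrt{nE}.
\]
Let $U=\frac{17}{18}BE+\rho_0$. Then $Bf(w')+\frac12\|\bar y\|^2\le U$ by \eqref{E:avg}, and
$n^2E\le U$. The triangle inequality in $\real^2$ now gives
\[
    \bigl(Bf(w')+\tfrac12\|w'\|^2\bigr)^{1/2}\le\sqrt U+\sqrt{nE}
    \le\bigl(1+n^{-1/2}\bigr)\sqrt U. \qedhere
\]
\end{proof}

\begin{theorem}\label{T:int}
There is an absolute constant $C$ such that, for every $N\ge1$, some $N$-step method
\eqref{E:fo} with all step sizes in $\{-1,0,1\}$ satisfies $W\le C/N^2$.
\end{theorem}
\begin{proof}
Let $n_0=80$ and $n_{t+1}=\lfloor41n_t/40\rfloor$, so that $n_{t+1}\ge81n_t/80$. Let $w_0=x_0$,
and let $w_{t+1}$ be the result of a round from $w_t$ with $n=n_t$. Put
\[
    B_t=\tfrac32n_t(n_t+1),\qquad U_t=\tfrac{17}{18}B_tf(w_t)+\tfrac12\|w_t\|^2 .
\]
Since $(41/40)^2<18/17$, we have $\frac{17}{18}B_{t+1}\le B_t$, and Lemma~\ref{L:round} gives
$U_{t+1}\le(1+n_t^{-1/2})^2U_t$. The series $\sum_tn_t^{-1/2}$ converges, and
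$U_0\le(B_0+1)/2$ because $f(x_0)\le\frac12\|x_0\|^2\le\frac12$. Hence all $U_t$ are bounded by
an absolute constant $C_1$, and $f(w_t)\le C_1/n_t^2$.

Given $N$, take the largest $t\ge0$ with $12(n_0+\dots+n_{t-1})\le N$. Perform $t$ rounds, and
complete the array with zero rows. Then $x_N=w_t$, and $N<12(n_0+\dots+n_t)\le972\,n_t$. The
claim follows with $C=972^2C_1$.
\end{proof}

The entries $-1$ occur only in the return from $y_n$ to the rounded average. Whether the step
sizes $0$ and $1$ alone can give the rate $N^{-2}$ remains open.

\appendix

\section{Proof of Lemma~\ref{L:small}}\label{A:proof}

The rule has two phases of $K$ steps each. The first makes $\phi$ small, and the second turns a
small $\phi$ into a small $G$. Each phase keeps in reserve a weighted sum of the $\|G_j\|^2$,
which absorbs the errors. It is clear from the formulas below that $\xi_j$ is a fixed
combination of the earlier vectors $G_i$.

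\subsection{The First Phase}

Let $a_j=j/2$ and $A_j=j(j+1)/4$, so that $A_j=A_{j-1}+a_j$ and $a_j^2\le A_j$. With
$p_0=z_0=0$, set
\[
    \xi_j=\frac{A_{j-1}p_{j-1}+a_jz_{j-1}}{A_j},\qquad z_j=z_{j-1}-a_jG_j,\qquad j=1,\dots,K .
\]
Add \eqref{E:inexact} for $i=j-1$ and for $i=\ast$, with weights $A_{j-1}$ and $a_j$. (For $j=1$
the first weight is zero, and the corresponding terms are absent.) With
$\mathcal E_j=A_j\varepsilon_j+A_{j-1}\varepsilon_{j-1}+a_j\varepsilon_\ast$, this gives
\begin{align*}
    A_j\phi_j-A_{j-1}\phi_{j-1}
    &\le a_j\ip{G_j}{z_{j-1}-p_\ast}-A_j\|G_j\|^2+\mathcal E_j\\
    &\le\tfrac12\|z_{j-1}-p_\ast\|^2-\tfrac12\|z_j-p_\ast\|^2-\tfrac12A_j\|G_j\|^2+\mathcal E_j .
\end{align*}
Since $\sum_j\mathcal E_j\le2\eta\sum_jA_j\|G_j\|^2+2\eta\beta^2KA_K$, summation yields
\[
    A_K\phi_K+\bigl(\tfrac12-2\eta\bigr)\sum_{j=1}^KA_j\|G_j\|^2
    \le\tfrac12\|p_\ast\|^2+2\eta\beta^2KA_K .
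\]
As $\frac12-2\eta\ge\eta$ and $A_K\ge K^2/4$, we obtain
\begin{equation}\label{E:phase1}
    \phi_K+\eta\|G_K\|^2\le\Delta:=\frac{2\|p_\ast\|^2}{K^2}+2\eta K\beta^2 .
\end{equation}

\subsection{The Second Phase}

We now renumber the indices $K,\dots,2K$ as $0,\dots,K$, so that \eqref{E:phase1} reads
$\phi_0+\eta\|G_0\|^2\le\Delta$. Writing $s=K-j+5$, define
\[
    u_j=\frac1{s(s+1)},\qquad\omega_j=\frac{s(s+1)(s+2)(s-5)}8,\qquad j=0,\dots,K,
\]
and for $j\ge1$,
\[
    c_j=u_j-u_{j-1}=\frac{2u_{j-1}}s,\qquad
    \gamma_j=\omega_{j-1}-\omega_j=\frac{(s+1)(s+2)(s-3)}2 .
\]
Then $\omega_K=0$ and $c_j\omega_j=(s-5)/4$. It follows that
\begin{equation}\label{E:ids}
    \gamma_ju_{j-1}-1=2c_j\omega_j,\qquad\omega_jc_j^2\le\tfrac12u_{j-1},\qquad
    u_{j-1}\ge\tfrac57u_j .
\end{equation}
With $P_0=0$, the rule is
\[
    \xi_j=p_{j-1}-\gamma_jP_{j-1},\qquad P_j=P_{j-1}+c_jG_j,\qquad j=1,\dots,K .
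\]
Thus $v_j:=p_j-p_{j-1}=-G_j-\gamma_jP_{j-1}$.

For each $j=1,\dots,K$, take \eqref{E:inexact} for $i=j-1$ with weight $u_{j-1}$, and for $i=K$
with weight $c_j$. Take also, with weight $u_0$, the case $(i,j)=(K,\ast)$, which reads
$0\le\phi_K+\varepsilon_K+\varepsilon_\ast$. When these inequalities are added, all the $\phi_j$
cancel except for one term $u_0\phi_0$. Using
$\sum_jc_j\ip{G_j}{p_j-p_K}=-\sum_j\ip{P_{j-1}}{v_j}$, we get
\begin{equation}\label{E:sum}
    0\le\sum_{j=1}^K\ip{u_{j-1}G_j-P_{j-1}}{v_j}
    +u_0(\phi_0+\varepsilon_0+\varepsilon_\ast)+2\sum_{j=1}^Ku_j\varepsilon_j .
\end{equation}
By \eqref{E:ids}, the terms of the first sum satisfy
\begin{align*}
    \ip{u_{j-1}G_j-P_{j-1}}{v_j}
    &=-u_{j-1}\|G_j\|^2-2c_j\omega_j\ip{G_j}{P_{j-1}}+\gamma_j\|P_{j-1}\|^2\\
    &=-(u_{j-1}-\omega_jc_j^2)\|G_j\|^2+\omega_{j-1}\|P_{j-1}\|^2-\omega_j\|P_j\|^2\\
    &\le-\tfrac5{14}u_j\|G_j\|^2+\omega_{j-1}\|P_{j-1}\|^2-\omega_j\|P_j\|^2 .
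\end{align*}
The last two terms telescope to zero. Moreover $\frac5{14}-2\eta\ge\frac14$ and
$\sum_{j=0}^Ku_j\le\frac15$. Hence \eqref{E:sum} implies
\[
    \frac14\sum_{j=1}^Ku_j\|G_j\|^2\le u_0\Delta+\frac25\eta\beta^2
    \le\frac{2\|p_\ast\|^2}{K^4}+\frac12\eta\beta^2,
\]
where we used $u_0\le1/K^2$ and $Ku_0\le1/20$. Keeping only the term $j=K$, for which
$u_K=1/30$, completes the proof. \qed

\end{document}
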